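# LOWER AND UPPER BOUNDS FOR THE PLANCHEREL–PÓLYA CONSTANT IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best constant in the Plancherel–Pólya inequality is studied for the Bernstein classes $B^r_{\boldsymbol\pi,d}$ and sampling sets with Euclidean separation $\Delta\ge\sqrt d$. For all $1\le r<\infty$, lattice examples show that it exceeds its one-point value by an unbounded factor when $d/\Delta\to\infty$. For $r=2$ the threshold $\Delta\asymp d$ is exact, whereas Selberg's bound requires $\Delta\gtrsim d^{3/2}$. In this case the logarithm of the constant is found up to a doubly logarithmic factor, and the constant itself up to a factor $2+o(1)$ when $\Delta\asymp d\to\infty$. For $r>2$ the threshold is found up to logarithms. A limitation of the method of band-limited majorants is also established.

## 1. Introduction

Let $B^r_{\boldsymbol\pi,d}$, $1\le r<\infty$, be the Bernstein class of entire functions in $L^r(\mathbb R^d)$ of exponential type at most $\pi$ in each variable. Suppose that a signal $f$ of this class is restored by a sampling series from its values on a set $\mathfrak T\subset\mathbb R^d$. When nothing is known about the decay of $f$, the remainder is split by Hölder's inequality. The factor containing the samples is then estimated by a Plancherel–Pólya inequality
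$$\sum_{\mathbf t\in\mathfrak T}|f(\mathbf t)|^r\le \mathfrak P\,\|f\|_r^r . \tag{1}$$

Olenko and Pogány [13, Theorem 1] proved (1) for Cartesian products of real sequences with gaps at least $\delta$, with the constant
$$\mathfrak B_{d,r}=\Big(\frac{8(e^{r\pi\delta/2}-1)}{r\pi^2\delta^2}\Big)^d ,$$
and built their universal truncation error bound on it. In [13, Remark 1] they compare their hypothesis with that of Plancherel and Pólya [16, §46], who only require $\mathfrak T$ to be *$\Delta$-separated*: $|\mathbf t-\mathbf t'|\ge\Delta$ in the Euclidean norm for distinct points. They link the two through $\Delta=\delta\sqrt d$, and note that [16] contains no explicit constant. This leads to the question of how far the exponential dependence on $d$ can be improved under the Euclidean hypothesis.

Denote by $\mathfrak P_r(d,\Delta)$ the least constant for which (1) holds for all $\Delta$-separated sets. A single point already forces $\mathfrak P_r(d,\Delta)\ge\mathscr C_r^d$, where $\mathscr C_r$ is the least constant in $|f(0)|^r\le\mathscr C_r\|f\|_r^r$ on $B^r_{\pi,1}$, see [4]. We therefore study the excess
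$$\mathfrak E_r(d,\Delta):=\log\big(\mathfrak P_r(d,\Delta)/\mathscr C_r^d\big)\ge0 .$$
Since $\mathscr C_2=1$, we have $\mathfrak E_2=\log\mathfrak P_2$.

For $r=2$, (1) is a large sieve inequality, see [7, 11]. Selberg's majorant [11, 18], applied in each variable, gives
$$\mathfrak P_2(d,\Delta)\le\big(1+\sqrt d/\Delta\big)^d. \tag{2}$$
This is the best bound we know of in this setting. It stays bounded only for $\Delta\gtrsim d^{3/2}$. Holt and Vaaler [6] treated Euclidean separation for spherical spectra. Bass and Gröchenig [1] obtained the constant $e^{\pi d}$ for sets with at most one point in each unit lattice cube, and Berestova [2] found the sharp constant for $\mathfrak T=\mathbb Z^d$. The dimension dependence of the separation needed for interpolation, which concerns a lower Riesz bound, was studied in [14].

The main aim of this paper is to find the true dependence on $d$. Throughout,
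$$\Delta\ge\sqrt d,\qquad D:=\Delta^2/d\ge1,\qquad L:=\log(16D).$$
We prove that
$$c\Big(\frac d\Delta+\frac{d^2}{\Delta^2L}\Big)\le\mathfrak E_2(d,\Delta)\le C\Big(\frac d\Delta+\frac{d^2\log L}{\Delta^2L}\Big).$$
So a dimension-free inequality holds exactly when $\Delta\gtrsim d$. For $\Delta\asymp d\to\infty$ we show that $\mathfrak P_2$ equals $e^{\sqrt2d/\Delta}$ up to a factor $2+o(1)$. We also show that a band-limited majorant of the cube cannot, by its integral, give $\mathfrak E_2=o(d^2/\Delta^2)$.

The lower bound holds for every $1\le r<\infty$. For $r>2$ we match it up to powers of $L$, and for $1\le r<2$ our upper bound is much weaker. We do not know whether the factor $\log L$ is needed.

The letters $c,C$ denote positive constants which depend at most on $r$, and $p$ is the exponent conjugate to $r$. We put $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$ and $Q=[-\frac12,\frac12]^d$, and use the Fourier kernel $e^{-2\pi i\mathbf t\cdot\boldsymbol\xi}$.

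## 2. The Plancherel–Pólya constant from below

Let $\varphi=\varphi_r\in B^r_{\pi,1}$ be the real extremal function [4], so that $\varphi(0)=1$ and $\|\varphi\|_r^r=1/\mathscr C_r$. One-dimensional sections of Bernstein functions are Bernstein functions [12, §3.4.2]. Hence scaling and Fubini's theorem give
$$|f(\mathbf t)|^r\le(\lambda\mathscr C_r)^d\|f\|_r^r \tag{3}$$
for $f$ of type at most $\lambda\pi$ in each variable.

**Lemma 1.** *For $1\le r<\infty$ there is $\gamma=\gamma_r\in(0,1]$, equal to $1$ for $r\le2$, with the following property. For every even $k\ge2$ there is a $k$-periodic trigonometric polynomial $F$ of type at most $\pi$ such that*
$$F(0)=1,\qquad\int_0^k|F|^r\le\mathscr C_r^{-1}(1+\gamma/k)^{-1}.$$

*Proof.* Take $0<\varepsilon\le1$ and put
$$\ell=k+\varepsilon,\qquad g(u)=\operatorname{sinc}u\,\operatorname{sinc}((1-\varepsilon)u),\qquad G(t)=\sum_{m\in\mathbb Z}\varphi(t+m\ell)\,g(t/\ell+m).$$
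The function $\varphi(t)g(t/\ell)$ is integrable and has type at most $\pi(k+2)/\ell$. Its Fourier transform is continuous, and so vanishes for $|\xi|\ge(k/2+1)/\ell$. By Poisson summation, $G$ is a trigonometric polynomial with frequencies $j/\ell$, $|j|\le k/2$.

Thus $F(t)=G(\ell t/k)$ has period $k$ and type at most $\pi$, and $F(0)=1$. Introduce the probability measure $d\mu=\mathscr C_r|\varphi|^rdt$ and the 1-periodic function $W(u)=\|(g(u+m))_m\|_{\ell^p}$. Hölder's inequality gives
$$\int_0^k|F|^r\le\frac{k}{k+\varepsilon}\,\mathscr C_r^{-1}\int W(t/\ell)^r\,d\mu(t). \tag{4}$$
If $r\le2$, choose $\varepsilon=1$. Then $W\le1$, since $\sum_m\operatorname{sinc}^2(u+m)=1$, and we are done.

Let $r>2$, so that $1<p<2$, and let $\varepsilon\le1/2$. From $x\operatorname{sinc}'x=\cos\pi x-\operatorname{sinc}x$ we get
$$|g(v)-\operatorname{sinc}^2v|\le C\varepsilon|\operatorname{sinc}v|\min(1,v^2).$$
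For $|u|\le1/2$ put $s=1-\operatorname{sinc}^2u$, so that $cu^2\le s\le3/5$. Then $0\le g(u)\le\min(1,1-s+C\varepsilon s)$, and
$$\Big(\sum_{m\ne0}|g(u+m)|^p\Big)^{1/p}\le s+C\varepsilon|u|.$$
By convexity, for $y\ge0$,
$$(s+y)^p\le(5/4)^{p-1}s^p+5^{p-1}y^p\le(3/4)^{p-1}s+5y^p.$$
Therefore $W(u)^p\le1+C\varepsilon^p|u|^p$ for small $\varepsilon$. By periodicity, $W(u)^r\le1+C\varepsilon^p\min(1,|u|^p)$ on $\mathbb R$.

Applying (3) to $\varphi(t)\operatorname{sinc}(t/x)$ we obtain $\int(1-|\operatorname{sinc}(t/x)|^r)\,d\mu(t)\le1/x$. Hence $\mu\{|t|\ge x\}\le2/x$. As $p>1$, it follows that $\int\min(1,|t/\ell|^p)\,d\mu\le C/k$.

So the right side of (4) is at most $\mathscr C_r^{-1}(k+C\varepsilon^p)/(k+\varepsilon)$. Fix $\varepsilon$ so small that $C\varepsilon^p\le\varepsilon/2$, and take $\gamma=\varepsilon/4$. ∎

**Remark 1.** *Periodization is the usual way to compare $\mathscr C_r$ with Nikol'skiĭ constants of polynomials, see [5, 9]. Lemma 1 with $\gamma=0$ is contained in [5]. We need $\gamma>0$.*

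**Lemma 2.** *Let $\Lambda\subset\mathbb R^d$ be a $\Delta$-separated lattice of full rank, and let $F$ be a $\Lambda$-periodic trigonometric polynomial with frequencies in $Q$. Then*
$$|F(0)|^r\le\mathfrak P_r(d,\Delta)\int_{\mathbb R^d/\Lambda}|F|^r .$$

*Proof.* Fix $\lambda>1$ and a non-zero Schwartz function $\psi$ with compact spectrum. For small $\varepsilon$ the function $F(\mathbf x/\lambda)\psi(\varepsilon\mathbf x)$ belongs to $B^r_{\boldsymbol\pi,d}$. Apply (1) to it with $\mathfrak T=\lambda\Lambda$, multiply by $\varepsilon^d$, and let $\varepsilon\to0$. We get
$$\frac{|F(0)|^r\|\psi\|_r^r}{\lambda^d\det\Lambda}\le\mathfrak P_r(d,\Delta)\,\frac{\|\psi\|_r^r}{\det\Lambda}\int_{\mathbb R^d/\Lambda}|F|^r .$$
Now let $\lambda\downarrow1$. ∎

**Theorem 1.** *For $1\le r<\infty$, $d\ge1$ and $\Delta\ge\sqrt d$ we have*
$$\mathfrak E_r(d,\Delta)\ge c_r\Big(\frac d\Delta+\frac{d^2}{\Delta^2L}\Big).$$

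*Proof.* Let $k$ be even, and let $\Gamma\subset\mathbb Z^d$ be a $(\Delta/k)$-separated sublattice of index $J$. Apply Lemma 2 to $\Lambda=k\Gamma$ and $\prod_jF(x_j)$, with $F$ from Lemma 1. This gives
$$\mathfrak E_r(d,\Delta)\ge d\log(1+\gamma/k)-\log J\ge\frac{\gamma d}{2k}-\log J. \tag{5}$$
The least even $k\ge\Delta$ and $\Gamma=\mathbb Z^d$ yield $\mathfrak E_r\ge\gamma d/(6\Delta)$.

For the second term we use a Gilbert–Varshamov type construction, cf. [10]. Put $\rho=\Delta/k$, and let $V$ be the number of $\mathbf z\in\mathbb Z^d$ with $|\mathbf z|<\rho$. For $0<x\le1/2$,
$$V\le x^{-\rho^2}\Big(\sum_{n\in\mathbb Z}x^{n^2}\Big)^d\le x^{-\rho^2}e^{4xd}.$$

If $\rho\le1$, take $\Gamma=\mathbb Z^d$. Otherwise choose a prime $\ell\in(V,2V]$. Each of the $V-1$ non-zero points has coordinates smaller than $V$ in modulus. So it is annihilated by a random linear form modulo $\ell$ with probability $1/\ell$. Some form annihilates none of these points, and we take its kernel for $\Gamma$.

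In both cases $J\le(2/x)^{\rho^2}e^{4xd}$. With $x=\gamma/(16k)$, inequality (5) becomes
$$\mathfrak E_r(d,\Delta)\ge\frac dk\Big(\frac\gamma4-\frac Dk\log\frac{32k}\gamma\Big).$$
Let $k$ be the least even integer exceeding $aDL$, where $a=a(r)$ is large. The bracket is then at least $\gamma/8$, and so $\mathfrak E_r\ge cd/(DL)=cd^2/(\Delta^2L)$. ∎

**Remark 2.** *For $\Gamma=\mathbb Z^d$ the sampling sets used above are product grids. Hence $\mathfrak B_{d,r}$ cannot be replaced by anything smaller than $\mathscr C_r^d\,(1+\gamma_r/(\delta+2))^d$.*

*The restriction $\Delta\ge\sqrt d$ is natural. A maximal $\Delta$-separated set has lower density at least the reciprocal volume of a ball of radius $\Delta$. Averaging (1) over its translates gives $\mathfrak P_r\ge(D\cdot2\pi e)^{-d/2}$. So no bound $C^d$ survives as $\Delta/\sqrt d\to0$.*

## 3. On quadratic forms over separated sets and their properties

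Fix $d$ and $\Delta$. For an even function $\omega\ge0$ on $\mathbb R$ put
$$Z(\omega):=\sup\sum_{\mathbf t,\mathbf t'\in\mathfrak T}a_{\mathbf t}a_{\mathbf t'}\prod_{j=1}^d\omega(t_j-t_j').$$
The supremum is taken over finite $\Delta$-separated sets $\mathfrak T$ and over $a_{\mathbf t}\ge0$ with $\sum a_{\mathbf t}^2=1$.

The functional $Z$ is monotone in two senses. Clearly $Z(\omega)\le Z(\omega')$ if $\omega\le\omega'$. The same holds for continuous integrable functions with integrable Fourier transforms $0\le\widehat\omega\le\widehat{\omega'}$, because the double sum equals
$$\int\Big|\sum_{\mathbf t} a_{\mathbf t}e^{2\pi i\mathbf t\cdot\boldsymbol\xi}\Big|^2\prod_j\widehat\omega(\xi_j)\,d\boldsymbol\xi .$$

We shall use the kernels
$$u_B(t)=(1+t^2/B^2)^{-1/2},\qquad\omega_{B,h}=u_B\mathbf 1_{(-h,h)},\qquad\widetilde\omega_{B,h}(t)=u_B(t)\min(1,h/|t|).$$
The function $u_B$ is a mixture of Gaussians, hence positive definite.

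**Lemma 3.** *If $0<b\le h$ and $|t|\le h$, then $u_b(t)+b/h\le(1+b/h)\,u_{4b}(t)$.*

*Proof.* Put $x=|t|/b$ and $y=(u_b(t)+b/h)/(1+b/h)$. Then $y\le(1+u_b(t))/2$ and $y\le2/x$. For $x\le3$ the first bound gives
$$y^2\le\frac{2+x^2}{2+2x^2}\le\frac1{1+x^2/16}.$$
For $x\ge3$ we have $y^2\le4/x^2\le(1+x^2/16)^{-1}$. ∎

The next lemma shortens the range of a kernel at a controlled price.

**Lemma 4.** *There is an absolute constant $C_0\ge2$ such that, if $A\ge1$ and $b:=C_0B\log(2A)\le h$, then*
$$Z(\widetilde\omega_{B,Ah})\le e^{bd/h}\,Z(\omega_{4b,h}).$$

*Proof.* Fix a smooth even $\phi\ge0$ supported in $(-1,1)$, with $\phi(0)=1$ and $\widehat\phi\ge0$. Then $0\le1-\phi(t)\le C\min(1,t^2)$, and $\widehat\phi\ge c$ on $[-\frac18,\frac18]$. Put $\phi_h(t)=\phi(t/h)$.

The function $(1-\phi_h)\widetilde\omega_{B,Ah}$ is at most $CB/h$ for $|t|\le h$. For $2^{i-1}h<|t|\le2^ih$, $i\ge1$, it is at most $C(B/h)2^{-i}\min(1,A2^{-i})$. Consequently $\widetilde\omega_{B,Ah}\le u_B\phi_h+v$, where
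$$v(t)=\frac{CB}h\sum_{i\ge0}2^{-i}\min(1,A2^{-i})\operatorname{sinc}^2\frac t{2^{i+3}h}.$$

The transform $\widehat v$ is non-negative, vanishes for $|\xi|\ge1/(8h)$, and does not exceed $CB\log(2A)$. Thus $\widehat v\le(b/h)\widehat{\phi_h}$ for a suitable $C_0$. Since $u_B\phi_h$ is positive definite, the two monotonicity properties give
$$Z(\widetilde\omega_{B,Ah})\le Z(u_B\phi_h+v)\le Z\big((u_B+b/h)\phi_h\big).$$
As $B\le b$, Lemma 3 bounds the last kernel by $(1+b/h)\omega_{4b,h}$. ∎

**Theorem 2.** *There are absolute constants $c_0,D_0>0$ such that $Z(\omega_{B,h})\le2$ whenever $D\ge D_0$, $B\ge1$, $h>0$ and*
$$h\le(1-L^{-2})\frac\Delta{\sqrt2},\qquad Bh\le c_0\frac{DL}{\log L},\qquad B^{10}h\le D^2. \tag{6}$$

*Proof.* Fix $A\ge2$ so large that $K:=16C_0\log(2A)\le A^{1/10}$. Put
$$C_1=AK/4,\qquad c_0=1/(800C_1),\qquad\theta=L^{-2}.$$
Below, "for large $D$" refers to an absolute threshold, which defines $D_0$.

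Conditions (6) are preserved when $(B,h)$ is replaced by $(KB,h/A)$. We argue by induction on the least $n\ge0$ with $h\le A^n\sqrt D$.

Two distinct points of $\mathfrak T$ differ by at least $\sqrt D$ in some coordinate. So for $n=0$ only diagonal terms occur, and $Z=1$.

Let $h>\sqrt D$. Then $B\le D^{3/20}$ by (6). Put
$$w=C_1Bd/h+2,\qquad S(\mathbf t)=\{j:|t_j|\ge4B\}.$$
The diagonal contributes $1$ to the quadratic form. We show that each of the two remaining kinds of pairs contributes at most $1/2$.

*Pairs with $|S(\mathbf t-\mathbf t')|>w$.* We have $u_B\le u_{4B}$ everywhere, and $u_B(t)\le\sqrt{2/17}\,u_{4B}(t)\le e^{-1}u_{4B}(t)$ for $|t|\ge4B$. These pairs therefore contribute at most $e^{-w}Z(\omega_{4B,h})$.

For large $D$ we have $KB/4\le h/A$. So Lemma 4 applies with $4B$ and $h/A$ in place of $B$ and $h$. Together with the induction hypothesis it gives
$$Z(\omega_{4B,h})\le e^{C_1Bd/h}Z(\omega_{KB,h/A})\le2e^{w-2}.$$
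The contribution is at most $2e^{-2}<1/2$.

*Distinct pairs with $|S(\mathbf t-\mathbf t')|\le w$.* It suffices to bound the row sums of the corresponding symmetric matrix. After a translation we may assume $0\in\mathfrak T$, and we must prove that
$$\Sigma:=\sum_{\mathbf t\in\mathfrak T'}\prod_{j=1}^du_B(t_j)\le\frac12,\qquad\mathfrak T'=\{\mathbf t\in\mathfrak T\setminus\{0\}:\ \|\mathbf t\|_\infty<h,\ |S(\mathbf t)|\le w\}.$$

Put
$$m=\max\big(1,\lfloor\Delta^2/(4h^2)\rfloor\big),\qquad\eta=\frac{\theta\Delta}{8\sqrt w}.$$
Then $\Delta^2/(8h^2)\le m\le d$. Also $\sqrt m\,h\le(1-\theta)\Delta/\sqrt2$, by (6) if $m=1$, and because $\sqrt m\,h\le\Delta/2$ otherwise. For large $D$ we get
$$\frac wm\le\frac{8C_1Bh}D+2\le\frac L{90\log L},\qquad\frac h\eta\le8L^2\sqrt{w/m}\le L^3, \tag{7}$$
and, using $h>\sqrt D$ and $B\le D^{3/20}$,
$$\frac B\eta\le\frac{BL^3}{\sqrt D}\le e^{-L/3}\le\frac14,\qquad4B\sqrt d\le\frac{\theta\Delta}8 . \tag{8}$$

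We encode $\mathbf t\in\mathfrak T'$ by a vector $\mathbf q\in\mathbb Z^d$ as follows. Delete the $m$ coordinates of largest modulus, replacing them by zeros. Then divide by $\eta$ and round each coordinate towards zero. Since $\eta\ge4B$, the vector $\mathbf q$ is supported in $S(\mathbf t)$. Moreover,
$$|\mathbf t-\eta\mathbf q|\le\sqrt m\,h+\eta\sqrt w+4B\sqrt d\le\Big(1-\frac\theta2\Big)\frac\Delta{\sqrt2}=:\rho. \tag{9}$$

This has two consequences. First, $|\mathbf t|\ge\Delta>\rho$, so $\mathbf q\ne0$. Some retained coordinate is then at least $\eta$ in modulus, and hence so are all the deleted ones. If $\mathbf q$ has $i$ non-zero entries, it follows that
$$\prod_ju_B(t_j)\le(B/\eta)^{m+i}.$$

Second, few points share a code. If $\mathbf t^1,\dots,\mathbf t^N$ have the code $\mathbf q$, then (9) gives
$$N(N-1)\Delta^2\le\sum_{\alpha,\beta}|\mathbf t^\alpha-\mathbf t^\beta|^2\le2N\sum_\alpha|\mathbf t^\alpha-\eta\mathbf q|^2\le2N^2\rho^2 .$$
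Thus $1-1/N\le1-\theta/2$, that is, $N\le2L^2$.

A non-zero entry of $\mathbf q$ takes at most $2h/\eta$ values, and $(2h/\eta)(B/\eta)\le2L^6B/h$ by (7). Summing over the codes, and using (8) and $Bd/h\le w$, we find
$$\Sigma\le2L^2e^{-mL/3}\sum_{i\le w}\binom di\Big(\frac{2L^6B}h\Big)^i\le2L^2e^{-mL/3}(2eL^6)^w .$$
For large $D$, (7) gives $(2eL^6)^w\le L^{7w}\le e^{7mL/90}$. Therefore $\Sigma\le2L^2e^{-L/4}\le1/2$. ∎

**Remark 3.** *The deletion of coordinates comes from Johnson's bound for constant weight codes [8], and the estimate of $N$ is Rankin's argument [17]. The induction on the range $h$ is what allows us to restrict the count to vectors with at most $w$ large coordinates.*

## 4. Upper bounds without product structure

Taking Cartesian powers of a set and tensor powers of a function, we see that
$$n\,\mathfrak E_r(d,\Delta)\le\mathfrak E_r(nd,\Delta)\qquad(n\in\mathbb N). \tag{10}$$

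We begin with $r=2$. By the Paley–Wiener theorem and duality, $\mathfrak P_2(d,\Delta)$ is the least constant in
$$\int_Q\Big|\sum_{\mathbf t\in\mathfrak T}a_{\mathbf t}e^{2\pi i\mathbf t\cdot\boldsymbol\xi}\Big|^2d\boldsymbol\xi\le\mathfrak P_2\sum_{\mathbf t\in\mathfrak T}|a_{\mathbf t}|^2. \tag{11}$$
For every $h>0$, Selberg constructed an integrable function $M_h\ge\mathbf 1_{[-1/2,1/2]}$ with $\int M_h=1+1/h$ and $\widehat M_h(t)=0$ for $|t|\ge h$, see [11, 18].

Let $h\ge1$. Since $|\operatorname{sinc}t|\le u_1(t)$, Lemma 3 yields
$$|\widehat M_h(t)|\le|\operatorname{sinc}t|+1/h\le(1+1/h)u_4(t)\qquad(|t|<h).$$
Majorize $\mathbf 1_Q$ in (11) by $\prod_jM_h(\xi_j)$, expand the square and take absolute values. This gives
$$\mathfrak P_2(d,\Delta)\le(1+1/h)^dZ(\omega_{4,h})\qquad(h\ge1). \tag{12}$$
The choice $h=\sqrt D$ is (2). Theorem 2 permits much larger $h$.

**Theorem 3.** *For $d\ge1$ and $\Delta\ge\sqrt d$ we have, with an absolute constant $C$,*
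$$\mathfrak E_2(d,\Delta)\le C\Big(\frac d\Delta+\frac{d^2\log L}{\Delta^2L}\Big).$$

*Proof.* For bounded $D$ this follows from (2), because $d^2/\Delta^2=d/D$. For large $D$, the pair formed by $B=4$ and
$$h=\min\Big\{(1-L^{-2})\frac\Delta{\sqrt2},\ \frac{c_0DL}{4\log L}\Big\}$$
satisfies (6), and $h\ge1$. By (12) and Theorem 2,
$$\mathfrak E_2(d,\Delta)\le d/h+\log2. \tag{13}$$
This proves the assertion when $\Delta\le2d$.

If $\Delta>2d$, put $n=\lfloor\Delta/d\rfloor$. Then $nd\le\Delta\le2nd$, so $\mathfrak E_2(nd,\Delta)\le C$ by the case just proved. Now (10) gives $\mathfrak E_2(d,\Delta)\le C/n\le2Cd/\Delta$. ∎

Theorems 1 and 3 together settle the question of dimension-free bounds for $r=2$.

**Corollary 3.1.** *Let $\Delta_d\ge\sqrt d$. The sequence $\mathfrak P_2(d,\Delta_d)$ is bounded if and only if $\inf_d\Delta_d/d>0$. It tends to $1$ if and only if $\Delta_d/d\to\infty$.*

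Near the threshold we can be more precise.

**Theorem 4.** *Let $\Delta\to\infty$ and $d=o(\Delta\log\Delta/\log\log\Delta)$. Then*
$$(1-o(1))\,\frac{1+e^{\sqrt2d/\Delta}}2\le\mathfrak P_2(d,\Delta)\le(1+o(1))\,e^{\sqrt2d/\Delta}.$$

*Proof.* Let $k$ be the least even integer not smaller than $\Delta/\sqrt2$. The checkerboard lattice
$$\Lambda=\Big\{k\mathbf z:\ \mathbf z\in\mathbb Z^d,\ \sum_j z_j\text{ is even}\Big\}$$
is $\Delta$-separated and has determinant $2k^d$. Its dual lattice $k^{-1}\big(\mathbb Z^d\cup(\mathbb Z+\frac12)^d\big)$ has $(k+1)^d+k^d$ points in $Q$. Lemma 2, applied to the sum of the corresponding exponentials, gives
$$\mathfrak P_2(d,\Delta)\ge\tfrac12\big(1+(1+1/k)^d\big).$$
Since $d\log(1+1/k)=\sqrt2d/\Delta+O(d/\Delta^2)$, the lower bound follows.

For the upper bound, choose integers $n\to\infty$ so slowly that $nd=o(\Delta\log\Delta/\log\log\Delta)$. Form $D$ and $L$ for the dimension $nd$. Then $L\asymp\log\Delta$ and $DL/(\Delta\log L)\to\infty$. So (13) holds in that dimension with $h=(1-L^{-2})\Delta/\sqrt2$. By (10),
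$$\mathfrak E_2(d,\Delta)\le\frac{\sqrt2\,d}{(1-L^{-2})\Delta}+\frac{\log2}n=\frac{\sqrt2\,d}\Delta+o(1).\qquad∎$$

**Remark 4.** *For $\Delta=d$, the bound (2) grows like $e^{\sqrt d}$. By (5) and Theorem 4, all limit points of $\mathfrak P_2(d,d)$ lie in $[e,e^{\sqrt2}]$.*

For $r>2$ we use one recent result. Bondarenko, Ortega-Cerdà and Seip [3, Lemmas 2.10 and 3.2] proved that
$$|\varphi_r(t)|\le C_r(1+|t|)^{-2/r}\qquad(t\in\mathbb R,\ 1<r<\infty). \tag{14}$$

**Theorem 5.** *Let $d\ge1$ and $\Delta\ge\sqrt d$.*

a) *If $1\le r<\infty$, then $\mathfrak E_r(d,\Delta)\le3dD^{-1/4}$.*

b) *If $2<r<\infty$, then $\mathfrak E_r(d,\Delta)\le C_r\,L\log L\,\big(d/\Delta+d^2/\Delta^2\big)$.*

*Proof.* a) Put $s=D^{1/4}$. Apply (3) to $f(\mathbf x)\prod_j\operatorname{sinc}^2((x_j-t_j)/s)$. Since $r\ge1$, we get
$$|f(\mathbf t)|^r\le\mathscr C_r^d(1+2/s)^d\int|f(\mathbf x)|^r\prod_j\operatorname{sinc}^2\frac{x_j-t_j}s\,d\mathbf x .$$
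Now sum over $\mathbf t\in\mathfrak T$. The function $\prod_j\operatorname{sinc}y_j$ has $L^2$-norm $1$, and the set $(\mathfrak T-\mathbf x)/s$ is $(\Delta/s)$-separated. So the sum of the products under the integral is at most $\mathfrak P_2(d,\Delta/s)\le(1+1/s)^d$, by (2). This proves a).

b) By a) we may assume that $D$ is large in terms of $r$. Let
$$h=\min\{\Delta/2,\ c_1D/\log L\},\qquad\lambda=1+1/h,$$
where the small constant $c_1=c_1(r)$ is chosen below.

The first variation at $\varphi$ shows that $\kappa_0=\mathscr C_r|\varphi|^{r-2}\varphi$ satisfies $f(0)=\int f\kappa_0$ on $B^r_{\pi,1}$, and $\|\kappa_0\|_p^r=\mathscr C_r$. The function $\operatorname{sinc}^2(t/(2h))$ has type $\pi/h$. Hence
$$\kappa(t)=\lambda\kappa_0(\lambda t)\operatorname{sinc}^2\frac t{2h}$$
has the same reproducing property, and $\mathscr C_r\le\|\kappa\|_p^r\le\lambda\mathscr C_r$.

Put $\nu=|\kappa|^p/\|\kappa\|_p^p$ and $\nu_{\mathbf t}(\mathbf x)=\prod_j\nu(x_j-t_j)$. These are probability densities. Writing $|f|\nu_{\mathbf t}^{1/p}=(|f|^{r/2}\nu_{\mathbf t}^{1/2})^{2/r}\nu_{\mathbf t}^{1-2/r}$ and using Hölder's inequality, we obtain
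$$|f(\mathbf t)|^r\le(\lambda\mathscr C_r)^d\Big(\int|f|\,\nu_{\mathbf t}^{1/p}\Big)^r\le(\lambda\mathscr C_r)^d\Big(\int|f|^{r/2}\sqrt{\nu_{\mathbf t}}\Big)^2 .$$
The Gram matrix of the functions $\sqrt{\nu_{\mathbf t}}$ has the entries $\prod_jH(t_j-t_j')$, where $H(t)=\int\sqrt{\nu(x)\nu(x-t)}\,dx$. Therefore
$$\mathfrak P_r(d,\Delta)\le(\lambda\mathscr C_r)^dZ(H). \tag{15}$$

By (14), $\sqrt\nu\le C\widetilde\omega_{1,h}$, and so $\int\sqrt\nu\le C\log(2h)\le CL$. One of $|x|$ and $|x-t|$ is at least $|t|/2$. Hence
$$H(t)\le\frac{B_1}{|t|}\min\Big(1,\frac h{|t|}\Big),\qquad B_1=CL,$$
where $C$ does not depend on $c_1\le1$.

For $0<|t|\le2B_1$ put $n=\lceil2B_1/|t|\rceil\le4B_1/|t|$. Then $H(nt)\le1/2$. Since $2-2H(t)=\|\sqrt\nu-\sqrt{\nu(\cdot-t)}\|_2^2$, the triangle inequality gives
$$1-H(t)\ge\frac{1-H(nt)}{n^2}\ge\frac{t^2}{32B_1^2}.$$
For large $D$ we have $h\ge2B_1$, and these two estimates show that $H\le\widetilde\omega_{4B_1,h}$.

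Apply Lemma 4 with $A=1$ and $b=4C_0B_1\log2\le CL$. If $c_1$ is small and $D$ is large, then $b\le h$ and the pair $(4b,h)$ satisfies (6). Theorem 2 and (15) give
$$\mathfrak E_r(d,\Delta)\le CLd/h+\log2 .$$
This proves b) for $\Delta\le2d$. For $\Delta>2d$ use (10) as in the proof of Theorem 3, noting that $L$ decreases when the dimension grows. ∎

Combining this with Theorem 1, we obtain the following.

**Corollary 5.1.** *Let $1\le r<\infty$ and $\Delta_d\ge\sqrt d$.*

a) *$\mathfrak P_r(d,\Delta_d)^{1/d}\to\mathscr C_r$ if and only if $\Delta_d/\sqrt d\to\infty$.*

b) *For $\mathfrak P_r(d,\Delta_d)=O(\mathscr C_r^d)$ it is necessary that $\inf_d\Delta_d/d>0$. If $r>2$, it is sufficient that $\Delta_d\ge d\log^2(3d)$.*

## 5. On band-limited majorants of the cube

Call $M\in L^1(\mathbb R^d)$ *admissible* if $M\ge\mathbf 1_Q$ and $\widehat M(\mathbf t)=0$ for $|\mathbf t|\ge\Delta$. Inserting such a function into (11) removes all non-diagonal terms and gives $\mathfrak P_2\le\int M$. This is the Beurling–Selberg method, and (2) is an instance of it.

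**Theorem 6.** *There is an absolute constant $c>0$ such that, for $\Delta\ge\sqrt d$, every admissible $M$ satisfies $\int M\ge\exp(cd^2/\Delta^2)$.*

*Proof.* Let $k$ be large and $j=\lfloor\Delta^2/k^2\rfloor$. Put
$$\Psi(x)=\operatorname{sinc}^2x\,\sin4\pi x=\int_1^3(1-|s-2|)\sin(2\pi sx)\,ds,\qquad\psi(\xi)=\Psi\big(k(\tfrac12-\xi)\big).$$
Then $|\psi|\le1$, and $\widehat\psi$ vanishes on $(-k,k)$. Since
$$\int_0^\infty\Psi=\int_1^3\frac{1-|s-2|}{2\pi s}\,ds\ge\frac1{6\pi},$$
we have for large $k$
$$a:=\int_{-1/2}^{1/2}|\psi|\le\frac1k,\qquad b:=\int_{-1/2}^{1/2}\psi\ge\frac1{20k}.$$

For $X\subset\{1,\dots,d\}$ regard the subsets of $X$ as a group under symmetric difference. Choose a maximal subgroup whose non-empty members have more than $j$ elements. Let $Y_X\subset\{\pm1\}^X$ be its annihilator. By maximality every coset contains a set with at most $j$ elements. Hence, with $x=1/40$,
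$$|Y_X|\le\sum_{i\le j}\binom{|X|}i\le x^{-j}(1+x)^{|X|}.$$
Also, $\prod_{i\in U}y_i$ has mean zero on $Y_X$ whenever $U\subset X$ and $1\le|U|\le j$.

Consider the non-negative function
$$\nu(\boldsymbol\xi)=\sum_X\prod_{i\notin X}\big(1-|\psi(\xi_i)|\big)\cdot\frac1{|Y_X|}\sum_{y\in Y_X}\prod_{i\in X}\big(|\psi(\xi_i)|+y_i\psi(\xi_i)\big).$$
On expanding, we see that $\nu-1$ is a finite sum of terms $G\prod_{i\in U}\psi(\xi_i)$ with $|U|>j$, where $G$ is a bounded function of the other variables. In the variables indexed by $U$, such a term has its spectrum outside the open ball of radius $k\sqrt{|U|}>\Delta$. It is therefore orthogonal to $M$, and
$$\int M=\int M\nu\ge\int_Q\nu .$$

Keeping only the terms with $y=(1,\dots,1)$, we get
$$\int M\ge\sum_X\frac{(1-a)^{d-|X|}(a+b)^{|X|}}{|Y_X|}\ge x^j\Big(1+\frac{b-xa}{1+x}\Big)^d\ge\exp\Big(\frac d{82k}-\frac{dD}{k^2}\log40\Big).$$
It remains to take $k=CD$ with a large absolute constant $C$. ∎

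**Remark 5.** *The use of dual codes to obtain limited independence is standard. See [15] for a related extremal problem on the Boolean cube.*

**Corollary 6.1.** *If $\Delta/\sqrt d\to\infty$ and $\Delta/d\to0$, then $\log\mathfrak P_2(d,\Delta)=o\big(\inf_M\log\int M\big)$, where $M$ runs over the admissible functions.*

*Proof.* In this range Theorem 3 gives $\mathfrak E_2=o(d^2/\Delta^2)$. Now apply Theorem 6. ∎

## 6. Final remarks

**A.** For a fixed gap $\delta$, the exponential factor in $\mathfrak B_{d,r}/\mathscr C_r^d$ cannot be removed. It is present on product grids, and by Theorem 1 it persists for sets with the much larger Euclidean separation $\delta\sqrt d$, $\delta\ge1$. For $r=2$ the constant becomes bounded exactly at separation of order $d$.

**B.** The majorant method makes the off-diagonal terms in (11) vanish. Our argument keeps them and uses the fact that the points form a packing. This gains the factor $L/\log L$ over the limit set by Theorem 6. Theorem 1 shows that no argument can gain more than $L$.

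**C.** The following problems remain open.

1. Decide whether the factor $\log L$ in Theorem 3 can be removed. It comes from the number of values of a rounded coordinate in the proof of Theorem 2.
2. Decide whether $\mathfrak P_2(d,d/\alpha)$ has a limit for fixed $\alpha>0$, and find it.
3. Decide whether $\Delta\gtrsim d$ suffices for $\mathfrak P_r=O(\mathscr C_r^d)$ when $r\ne2$. For $1\le r<2$ we have not determined even the power of $d$.
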